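\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathbb{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}_b}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Feas}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pp}{(\mathrm{P})}
\newcommand{\Pd}{(\mathrm{P}^*)}
\DeclareMathOperator{\proj}{proj}

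\begin{document}

\title{On Duality for Constrained and Unconstrained Average-Cost Markov Decision Processes with Strictly Unbounded Costs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yu's linear programming duality theorem for average-cost Markov decision processes with Borel state spaces, countable action spaces, strictly unbounded costs, and a majorized, possibly discontinuous, transition kernel. Separating two convex sets yields an invariant mean whose cost is at most the dual value. One inequality then shows that this mean is a Daniell integral on a suitable lattice of functions, and the measure representing it solves the primal program. Constrained and unconstrained problems are treated together. The existence of stationary optimal pairs, an input to the original proof, becomes a corollary. The argument also extends to Borel action spaces when the transition kernel is continuous, and the costs are lower semicontinuous, in the action.
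\end{abstract}

\bigskip
\noindent{\bf Keywords:}\\
Markov decision processes; average cost; constraints; linear programming duality; majorization condition; invariant mean; Daniell--Stone theorem

\tableofcontents

\section{Introduction}

This paper concerns linear programming (LP) duality for discrete-time Markov decision processes (MDPs) whose performance is measured by the long-run average cost. The state space is Borel and the costs are strictly unbounded. Neither the costs nor the transition probabilities need be continuous in the state.

For uncountable state spaces, an early duality theorem is that of Yamada \cite{Yam75}, for ergodic models on compact Euclidean spaces. Hern\'andez-Lerma and Lasserre (\cite{HL94}, \cite[Chap.~12]{HL99}) treated Borel spaces by means of the infinite-dimensional LP theory of Anderson and Nash \cite{AnN87}, and cost constraints were added in \cite{HGL03,KNH00}. The duality theorems in \cite{HGL03,HL94,HL99,KNH00} ask for a weakly continuous transition kernel and lower semicontinuous costs.

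Yu \cite{Yu20,Yu22} showed that for countable action spaces these requirements can be traded for a majorization condition on the kernel. The first of her papers proves that the minimum average cost is attained by a stationary policy started from an invariant distribution. The second builds on it to prove that there is no duality gap, without constraints \cite[Thm.~3.1]{Yu22} and with them \cite[Thm.~4.2]{Yu22}. These are the theorems we reprove, and we know of no proof of them other than hers. That proof takes weak limits of nearly invariant measures. Most of its effort goes into passing discontinuous functions through those limits, with the help of Lusin's theorem.

Our method draws on two other lines of work. One is the study of Markov chains through finitely additive invariant measures; see \v{S}id\'ak \cite{Sid62} and Zhdanok \cite{Zhd01}. Related to it is Tweedie's result \cite{Twe01} that uniform countable additivity of the kernel can replace the Feller property in drift criteria for the existence of invariant measures. The other is the representation theory of monotone convex functionals, where it is standard to produce a linear functional by the Hahn--Banach theorem and to turn it into a measure by tightness, Dini's theorem and the Daniell--Stone theorem; see Cheridito, Kupper and Tangpi \cite[Prop.~1.1 and Thm.~1.3]{CKT15}. We borrow that scheme. What we add is a lattice of partly continuous functions suited to Yu's condition, and an estimate that derives Daniell's property on this lattice from invariance and majorization. The outcome is the following.
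\begin{enumerate}
\item[(i)] One argument, given in full in Section~\ref{sec-5.1}, proves both duality theorems under their original hypotheses (Theorems~\ref{thm-unc} and~\ref{thm-con}). It uses no result of \cite{Yu20,Yu22} and takes no limits of measures.
\item[(ii)] The existence theorems \cite[Prop.~3.2, Thm.~3.3]{Yu20} and \cite[Thm.~4.1]{Yu22} follow from duality (Corollary~\ref{cor-pairs}).
\item[(iii)] Countability of the action space can be replaced by continuity conditions in the action alone (Theorem~\ref{thm-borel}).
\end{enumerate}

Section~\ref{sec-2} sets up the model and states the textbook results we rely on. Sections~\ref{sec-3} and~\ref{sec-4} state and discuss the theorems for unconstrained and constrained MDPs, respectively, and Section~\ref{sec-5} contains the proofs.

\section{Preliminaries}\label{sec-2}

For a metrizable space $Z$, we write $\PP(Z)$ for the Borel probability measures on $Z$, $\Fb(Z)$ for the bounded real Borel functions with the supremum norm, and $\Cb(Z)$ for the continuous functions in $\Fb(Z)$. A \emph{Borel space} is a space homeomorphic to a Borel subset of a Polish space. The indicator of a set $E$ is $\ind_E$, and $s\wedge t:=\min\{s,t\}$. A linear functional $I$ on a space of functions is \emph{positive} if $I(f)\ge0$ whenever $f\ge0$. It is a \emph{mean} if, in addition, $I(1)=1$.

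\subsection{MDP Model, Average Costs, and Model Assumptions}\label{sec-2.1}

The state space $\X$ is a Borel space. The action space $\A$ is countable and discrete, except in Sections~\ref{sec-4.3} and~\ref{sec-5.3}. Each state $x$ has a nonempty set $A(x)\subset\A$ of admissible actions, and $\Gamma:=\{(x,a)\mid a\in A(x)\}$ is Borel in $\X\times\A$. The one-stage cost is a Borel function $c:\Gamma\to[0,\infty)$, and transitions follow a Borel stochastic kernel $q(dy\mid x,a)$. For $h\in\Fb(\X)$, define $Qh\in\Fb(\Gamma)$ by
\[
 Qh(x,a):=\int_\X h(y)\,q(dy\mid x,a).
\]
We also regard $h$ as the function $(x,a)\mapsto h(x)$ on $\Gamma$.

A \emph{policy} $\pi$ is a sequence of Borel stochastic kernels, the $n$th of which draws $a_n\in A(x_n)$ given $(x_0,a_0,\dots,x_n)$. It is \emph{stationary} if all actions are drawn from a single kernel $\mu(da\mid x)$. Let $\E^\pi_\zeta$ denote expectation when $x_0$ has law $\zeta\in\PP(\X)$ and $\pi$ is used. The average cost of the pair $(\pi,\zeta)$ and the minimum average cost are
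\[
 J(\pi,\zeta):=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\E^\pi_\zeta\big[c(x_k,a_k)\big],
 \qquad \rho^*:=\inf_{\pi,\zeta}J(\pi,\zeta).
\]
A \emph{stationary pair} $(\mu,p)$ consists of a stationary policy and an invariant distribution of the Markov chain that it induces on $\X$.

\begin{definition}\label{def-lsc}
For $B\subset\X$, put $\Gamma(B):=\Gamma\cap(B\times\A)$. The model is \emph{lower semicontinuous over $B$} if, after restriction to $\Gamma(B)$, the one-stage cost is lower semicontinuous and $Qh$ is continuous for every $h\in\Cb(\X)$.
\end{definition}

\begin{assumption}\label{as-unc}\hfill
\begin{enumerate}[leftmargin=1.1cm]
\item[\rm(G)] $\rho^*<\infty$.
\item[\rm(SU)] There are compact sets $\Gamma_1\subset\Gamma_2\subset\cdots$ with union $\Gamma$ such that $\inf_{\Gamma\setminus\Gamma_j}c\to\infty$ as $j\to\infty$, where $\inf\varnothing=\infty$.
\item[\rm(M)] For each $j$ there are an open set $O_j\supset\proj_\X(\Gamma_j)$, a closed set $D_j\subset\X$ (possibly empty) over which the model is lower semicontinuous, and a finite Borel measure $\nu_j$ on $\X$, such that
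\[
 q(B\mid x,a)\le\nu_j(B)\qquad\text{for all Borel } B\subset O_j\setminus D_j\text{ and all }(x,a)\in\Gamma.
\]
\end{enumerate}
\end{assumption}

This is \cite[Assumption~2.1]{Yu22}, except that the continuity requirements in (M) are imposed only on $\Gamma(D_j)$ and not on all of $D_j\times\A$. Condition (SU) expresses strict unboundedness, and (M) is the majorization condition.

\subsection{Separation and Integral Representation}\label{sec-2.2}

Our two tools are the following.

\begin{theorem}[{Hahn--Banach separation \cite[Thm.~3.4(a)]{Rud91}}]\label{thm-hb}
Let $C$ and $U$ be disjoint nonempty convex subsets of a real normed space, with $U$ open. Then there are a linear functional $I$ and a number $t$ such that $I(f)\le t<I(u)$ for all $f\in C$ and $u\in U$.
\end{theorem}

\begin{theorem}[{Daniell--Stone \cite[Thm.~4.5.2]{Dud02}}]\label{thm-ds}
Let $\Lat$ be a vector space of real functions on a set, containing the constants and closed under pointwise maxima of two functions. Let $I$ be a mean on $\Lat$ such that $I(f_n)\to0$ whenever $f_n\in\Lat$ and $f_n\downarrow0$ pointwise. Then there is a probability measure $\gamma$ on the $\sigma$-algebra generated by $\Lat$ with $I(f)=\int f\,d\gamma$ for all $f\in\Lat$.
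\end{theorem}

We also use Baire's elementary approximation. If $\phi\ge0$ is a real lower semicontinuous function on a metric space $(Z,\delta)$, then the bounded Lipschitz functions
\begin{equation}\label{eq-baire}
 \phi^{(m)}(z):=m\wedge\inf_{z'\in Z}\big\{\phi(z')+m\,\delta(z,z')\big\},\qquad m=1,2,\dots,
\end{equation}
are nonnegative and increase pointwise to $\phi$.

\section{Linear Programming Duality for Average-Cost MDPs}\label{sec-3}

\subsection{Primal and Dual Programs}\label{sec-3.1}

Call $\gamma\in\PP(\Gamma)$ \emph{invariant} if its marginal $\hat\gamma$ on $\X$ equals $\int q(\cdot\mid x,a)\,\gamma(d(x,a))$. Bounded continuous functions determine probability measures on $\X$, so this is equivalent to
\begin{equation}\label{eq-inv}
 \int(Qh-h)\,d\gamma=0\qquad\text{for all }h\in\Cb(\X).
\end{equation}
The two linear programs of \cite[Sect.~3.1]{Yu22} are
\begin{align*}
 \Pp\qquad&\text{minimize }\textstyle\int c\,d\gamma
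   &&\text{over invariant }\gamma\in\PP(\Gamma)\text{ with }\textstyle\int c\,d\gamma<\infty;\\
 \Pd\qquad&\text{maximize }\rho
   &&\text{over }(\rho,h)\in\R\times\Fb(\X)\text{ with }\rho+h-Qh\le c\text{ on }\Gamma.
\end{align*}
A program is \emph{consistent} if its feasible set is nonempty, and \emph{solvable} if its value is attained.

An invariant $\gamma$ gives a stationary pair in the usual way. Disintegrate it as $\mu(da\mid x)\,\hat\gamma(dx)$ \cite[Cor.~7.27.2]{BS78}. On the $\hat\gamma$-null Borel set where $\mu(A(x)\mid x)<1$, let $\mu$ choose instead the first admissible action in a fixed enumeration of $\A$. By invariance and induction, every $(x_k,a_k)$ has law $\gamma$ under $(\mu,\hat\gamma)$. Thus $(\mu,\hat\gamma)$ is a stationary pair, and for any one-stage cost $c$,
\begin{equation}\label{eq-cost}
 J(\mu,\hat\gamma)=\int c\,d\gamma.
\end{equation}

\subsection{Duality Theorem and Discussion}\label{sec-3.2}

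\begin{theorem}[{Yu \cite[Thm.~3.1]{Yu22}}]\label{thm-unc}
Let Assumption~\ref{as-unc} hold. Then both programs are consistent, $\Pp$ is solvable, and
\[
 \inf\Pp=\sup\Pd=\rho^*.
\]
\end{theorem}

\begin{rem}[about the proof]
The value of $\Pd$ cannot be improved, and by separation this gives a mean $I$ on $\Fb(\Gamma)$ whose cost is at most $\sup\Pd$ and which satisfies $I(h)=I(Qh)$ for all bounded \emph{Borel} $h$. No topology on $\Gamma$ is involved at this stage. It remains to replace $I$ by a measure, and each hypothesis deals with one region. Outside a large compact set, $I$ has little mass by (SU). Where the kernel is majorized, the identity $I(h)=I(Qh)$ bounds the state marginal of $I$ by a finite measure. Where the model is lower semicontinuous, we need to represent $I$ only on continuous functions, and Dini's theorem applies. These regions account for the three terms in \eqref{eq-key}.\hfill$\square$
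\end{rem}

\begin{rem}[comparison with the proof in \cite{Yu22}]
There, the solvability of $\Pp$ and the equality $\inf\Pp=\rho^*$ are imported from \cite{Yu20}. The subvalue theorem \cite[Thm.~3.3]{AnN87} then supplies a net of nearly invariant measures. A countable family of test functions, built in part from Lusin sets, reduces the net to a sequence, and Prohorov's theorem gives a weak limit. Two approximation arguments based on Tietze extensions, whose details are in \cite{Yu20}, show that the limit is invariant and has the right cost. For constrained problems, both the existence proof and the duality proof are then repeated with modifications. None of these steps is needed here. Yu's proof does also give information on weak limits of minimizing sequences, which is not part of the theorem and which we do not discuss.\hfill$\square$
\end{rem}

\section{Extensions to Constrained MDPs and to Borel Action Spaces}\label{sec-4}

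\subsection{Constrained Model and Assumptions}\label{sec-4.1}

Now let there be Borel costs $c_0,\dots,c_d:\Gamma\to[0,\infty)$, with average costs $J_0,\dots,J_d$, and bounds $\kappa_1,\dots,\kappa_d\in[0,\infty)$. The set of feasible pairs and the optimal value are
\[
 \Feas:=\big\{(\pi,\zeta)\mid J_0(\pi,\zeta)<\infty,\ J_i(\pi,\zeta)\le\kappa_i\text{ for }1\le i\le d\big\},
 \qquad\rho^*_c:=\inf_{\Feas}J_0.
\]
The hypotheses below are those of \cite[Assumption~4.1]{Yu22}, with the same slight relaxation as before.

\begin{assumption}\label{as-con}\hfill
\begin{enumerate}[leftmargin=1.1cm]
\item[\rm(G)] $\Feas\ne\varnothing$.
\item[\rm(SU)] Assumption~\ref{as-unc}{\rm(SU)} holds with $c=c_\ell$ for some $\ell\in\{0,\dots,d\}$.
\item[\rm(M)] Assumption~\ref{as-unc}{\rm(M)} holds, where Definition~\ref{def-lsc} now refers to all of $c_0,\dots,c_d$.
\end{enumerate}
\end{assumption}

\subsection{Linear Programs and Optimality Results}\label{sec-4.2}

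With the slack variables eliminated, the programs of \cite[Sect.~4.2]{Yu22} read
\begin{align*}
 \Pp\qquad\text{minimize}\quad&\textstyle\int c_0\,d\gamma\\
 \text{subject to}\quad&\gamma\in\PP(\Gamma)\text{ invariant},\quad
   \textstyle\int c_0\,d\gamma<\infty,\quad\int c_i\,d\gamma\le\kappa_i\ \ (1\le i\le d);\\[4pt]
 \Pd\qquad\text{maximize}\quad&\textstyle\rho+\sum_{i=1}^d\beta_i\kappa_i\\
 \text{subject to}\quad&\textstyle\rho+h-Qh+\sum_{i=1}^d\beta_ic_i\le c_0\text{ on }\Gamma,\\
   &\rho\in\R,\quad h\in\Fb(\X),\quad\beta\in(-\infty,0]^d.
\end{align*}

\begin{theorem}[{Yu \cite[Thm.~4.2]{Yu22}}]\label{thm-con}
Let Assumption~\ref{as-con} hold. Then both programs are consistent, $\Pp$ is solvable, and
\[
 \inf\Pp=\sup\Pd=\rho^*_c.
\]
\end{theorem}

We allow $d=0$, and that case is exactly Theorem~\ref{thm-unc}. Since the proof presupposes no existence theorem, it yields the following ones. For $d=0$ they are \cite[Prop.~3.2, Thm.~3.3]{Yu20}.

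\begin{cor}[{Yu \cite[Thm.~4.1]{Yu22}}]\label{cor-pairs}
Let Assumption~\ref{as-con} hold.
\begin{enumerate}
\item[\rm(i)] Some stationary pair in $\Feas$ attains $\rho^*_c$.
\item[\rm(ii)] For each $(\pi,\zeta)\in\Feas$, some stationary pair $(\mu,p)$ has $J_i(\mu,p)\le J_i(\pi,\zeta)$ for $0\le i\le d$.
\item[\rm(iii)] Some stationary pair in $\Feas$ minimizes $(J_0,\dots,J_d)$ over $\Feas$ in the lexicographic order.
\end{enumerate}
\end{cor}

\subsection{Borel Action Spaces}\label{sec-4.3}

The restriction to countable action spaces is noted in \cite{Yu20,Yu22} as a limitation of the technique used there. All the definitions above make sense when $\A$ is a Borel space, and we have the following extension.

\begin{theorem}\label{thm-borel}
Let $\A$ be a Borel space, and let Assumption~\ref{as-con} hold. Suppose that for each $x\in\X$, the map $a\mapsto q(\cdot\mid x,a)$ is weakly continuous on $A(x)$ and each $c_i(x,\cdot)$ is lower semicontinuous on $A(x)$. Then the conclusions of Theorem~\ref{thm-con} and Corollary~\ref{cor-pairs} hold.
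\end{theorem}

\begin{rem}[about the hypotheses]
The added conditions are automatic when $\A$ is discrete. They cannot simply be dropped: with one state, $\A=[0,1]$, $c(0)=1$ and $c(a)=a$ for $a>0$, Assumption~\ref{as-unc} holds with $\Gamma_j=\Gamma$ and $D_j=\varnothing$, but $\Pp$ is not solvable. With $D_j=O_j=\X$, the theorem covers lower semicontinuous models with strictly unbounded costs (cf.\ \cite{HGL03} and \cite[Chap.~12]{HL99}). Its existence part should be compared with the earlier work of Arapostathis and Y\"uksel \cite{AY23} on kernels that are strongly continuous in the action for each fixed state.\hfill$\square$
\end{rem}

\section{Proofs}\label{sec-5}

\subsection{Proof of Theorems~\ref{thm-unc} and~\ref{thm-con}}\label{sec-5.1}

Let Assumption~\ref{as-con} hold, with $d\ge0$. We first note that a single closed set can serve for all $j$ in (M).

\begin{lemma}\label{lem-D}
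There is a closed set $D\subset\X$ over which the model is lower semicontinuous and such that, for every $j$ and with $\bar\nu_j:=\nu_1+\dots+\nu_j$,
\begin{equation}\label{eq-maj}
 q(B\mid x,a)\le\bar\nu_j(B)\qquad\text{for all Borel }B\subset O_j\setminus D\text{ and all }(x,a)\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Let $D$ be the union of the closed sets $F_k:=D_k\setminus\bigcup_{r<k}O_r$, $k\ge1$. The open sets $O_j$ cover $\X$, and $O_j$ misses every $F_k$ with $k>j$. Closedness, continuity and lower semicontinuity are local properties and pass to finite unions of closed sets. Hence $D$ is closed and the model is lower semicontinuous over $D$.

If $x\in O_j\setminus D$ and $k\le j$ is the least index with $x\in O_k$, then $x\notin D_k$, for otherwise $x\in F_k$. So $O_j\setminus D\subset\bigcup_{k\le j}(O_k\setminus D_k)$, and \eqref{eq-maj} follows from (M).
\end{proof}

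The proof now has four steps.

\medskip
\noindent{\bf Step (i): weak duality.}
The triple $(0,0,0)$ is feasible for $\Pd$. Let $(\rho,h,\beta)$ be any feasible triple, and let $(\pi,\zeta)\in\Feas$. Evaluate the dual constraint at $(x_k,a_k)$, take expectations, and average over $0\le k<n$. Since $\E^\pi_\zeta[Qh(x_k,a_k)]=\E^\pi_\zeta[h(x_{k+1})]$, the terms in $h$ telescope, and
\[
 \rho\le\frac{2\|h\|}{n}+\frac1n\sum_{k=0}^{n-1}\E^\pi_\zeta\Big[c_0(x_k,a_k)+\sum_{i=1}^d|\beta_i|\,c_i(x_k,a_k)\Big].
\]
Letting $n\to\infty$ gives $\rho+\sum_{i=1}^d\beta_i\kappa_i\le J_0(\pi,\zeta)$. Also, by \eqref{eq-cost}, each feasible $\gamma$ of $\Pp$ gives a pair in $\Feas$ with $J_0=\int c_0\,d\gamma$. Writing $\kappa_0:=\sup\Pd$, we therefore have
\[
 0\le\kappa_0\le\rho^*_c\le\inf\Pp,
\]
and $\kappa_0<\infty$ by (G). All the remaining assertions will follow once we find an invariant $\gamma\in\PP(\Gamma)$ with
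\begin{equation}\label{eq-goal}
 \int c_i\,d\gamma\le\kappa_i,\qquad i=0,1,\dots,d.
\end{equation}

\medskip
\noindent{\bf Step (ii): an invariant mean.}

\begin{lemma}\label{lem-mean}
There is a mean $I$ on $\Fb(\Gamma)$ such that
\begin{enumerate}
\item[\rm(a)] $I(f)\le\kappa_i$ whenever $0\le i\le d$, $f\in\Fb(\Gamma)$ and $f\le c_i$;
\item[\rm(b)] $I(Qh)=I(h)$ for all $h\in\Fb(\X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ be the set of $f\in\Fb(\Gamma)$ such that
\[
 f\le c_0-\kappa_0+\sum_{i=1}^d\lambda_i(c_i-\kappa_i)+Qh-h
 \qquad\text{for some }\lambda\in[0,\infty)^d\text{ and }h\in\Fb(\X).
\]
It is convex and contains the constant $-\kappa_0$. For such $f,\lambda,h$, the triple $(\rho,h,-\lambda)$ with $\rho=\kappa_0+\inf f+\sum_{i=1}^d\lambda_i\kappa_i$ is feasible for $\Pd$ and has objective value $\kappa_0+\inf f$. Hence $\inf f\le0$. So $C$ is disjoint from the open convex cone $U:=\{u\in\Fb(\Gamma)\mid\inf u>0\}$.

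Take $I$ and $t$ from Theorem~\ref{thm-hb}. For $u\in U$ we have $t<sI(u)$ for all $s>0$, so $t\le0\le I(u)$. Thus $I\le0$ on $C$. Taking $u=f+\epsilon$ with $f\ge0$ and $\epsilon\downarrow0$ shows that $I$ is positive. As $I\ne0$ and $|I(f)|\le\|f\|\,I(1)$, we have $I(1)>0$, and we rescale so that $I(1)=1$.

If $f\in\Fb(\Gamma)$ and $f\le c_0$, then $f-\kappa_0\in C$, which proves (a) for $i=0$. If $f\le c_i$ with $i\ge1$, then, because $c_0\ge0$, the function $s(f-\kappa_i)-\kappa_0$ lies in $C$ for every $s>0$. So $s(I(f)-\kappa_i)\le\kappa_0$, and letting $s\to\infty$ proves (a). Likewise $s(Qh-h)-\kappa_0\in C$ for every $s\in\R$, which proves (b).
\end{proof}

\medskip
\noindent{\bf Step (iii): Daniell's property.}
With $D$ as in Lemma~\ref{lem-D}, let
\[
 \Lat:=\big\{f\in\Fb(\Gamma)\mid\text{the restriction of $f$ to $\Gamma(D)$ is continuous}\big\}.
\]
This vector space is closed under maxima and contains $\Cb(\Gamma)$. In particular, it generates the Borel $\sigma$-algebra of $\Gamma$.

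\begin{lemma}\label{lem-daniell}
If $f_n\in\Lat$ and $f_n\downarrow0$ pointwise, then $I(f_n)\to0$.
\end{lemma}

\begin{proof}
We may assume $f_1\le1$. Given $m>0$, use (SU) to fix $j$ with $m\ind_{\Gamma\setminus\Gamma_j}\le c_\ell$. With the convention $\sup\varnothing=0$, define
\[
 \epsilon_n:=\sup_{\Gamma_j\cap\Gamma(D)}f_n,
 \qquad
 h_n(x):=\ind_{\X\setminus D}(x)\,\sup\big\{f_n(x,a)\mid(x,a)\in\Gamma_j\big\}.
\]
The set $\Gamma_j\cap\Gamma(D)$ is compact, so $\epsilon_n\to0$ by Dini's theorem. Only finitely many actions occur in the compact set $\Gamma_j$, so $h_n$ is Borel and $h_n\downarrow0$ pointwise. Since $h_n\ge0$ vanishes outside $O_j\setminus D$, \eqref{eq-maj} gives $Qh_n\le\int h_n\,d\bar\nu_j$ everywhere on $\Gamma$. By Lemma~\ref{lem-mean}(b),
\[
 I(h_n)=I(Qh_n)\le\int h_n\,d\bar\nu_j.
\]
Now apply $I$ to the pointwise bound $f_n\le\epsilon_n+h_n+\ind_{\Gamma\setminus\Gamma_j}$, using Lemma~\ref{lem-mean}(a) for the last term:
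\begin{equation}\label{eq-key}
 0\le I(f_n)\le\epsilon_n+\int h_n\,d\bar\nu_j+\frac{\kappa_\ell}{m}.
\end{equation}
The integral tends to $0$ by dominated convergence. So $\limsup_nI(f_n)\le\kappa_\ell/m$, and $m$ was arbitrary.
\end{proof}

\medskip
\noindent{\bf Step (iv): the optimal measure.}
By Lemma~\ref{lem-daniell} and Theorem~\ref{thm-ds}, there is $\gamma\in\PP(\Gamma)$ with $\int f\,d\gamma=I(f)$ for all $f\in\Lat$. If $h\in\Cb(\X)$, then $Qh-h\in\Lat$, because the model is lower semicontinuous over $D$. Lemma~\ref{lem-mean}(b) then gives \eqref{eq-inv}, so $\gamma$ is invariant.

Fix $i\in\{0,\dots,d\}$. On $\Gamma(D)$, let $g_m$ be the approximation \eqref{eq-baire} of the lower semicontinuous function $c_i|_{\Gamma(D)}$. On the rest of $\Gamma$, let $g_m:=c_i\wedge m$. Then $g_m\in\Lat$ and $0\le g_m\uparrow c_i$. By monotone convergence and Lemma~\ref{lem-mean}(a),
\[
 \int c_i\,d\gamma=\lim_{m\to\infty}I(g_m)\le\kappa_i.
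\]
This is \eqref{eq-goal}, and Theorems~\ref{thm-unc} and~\ref{thm-con} are proved.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor-pairs}}\label{sec-5.2}

For (i), apply \eqref{eq-cost} to an optimal solution of $\Pp$. For (ii), apply (i) with the bounds $\kappa_i$ replaced by $J_i(\pi,\zeta)$, $1\le i\le d$.

For (iii), consider successively, for $k=0,\dots,d$, the problem of minimizing $J_k$ subject to
\[
 J_i\le\kappa_i^*\ \ (i<k),\qquad J_k<\infty,\qquad J_i\le\kappa_i\ \ (i>k),
\]
and call its value $\kappa_k^*$. Conditions (SU) and (M) do not depend on which cost is the objective. So by (i), problem $k$ has a stationary solution provided it has a feasible pair. Problem $0$ is the original one. For $k\ge1$, a solution of problem $k-1$ is feasible for problem $k$ and shows that $\kappa_k^*\le\kappa_k$. By induction, problem $d$ has a stationary solution $(\mu,p)$. It satisfies $J_i(\mu,p)\le\kappa_i^*$ for all $i$, and hence lies in $\Feas$.

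Suppose that the cost vector of $(\pi,\zeta)\in\Feas$ first differs from that of $(\mu,p)$ at index $k$. Then $(\pi,\zeta)$ is feasible for problem $k$, so $J_k(\pi,\zeta)\ge\kappa_k^*\ge J_k(\mu,p)$. As the two costs differ, $J_k(\pi,\zeta)>J_k(\mu,p)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm-borel}}\label{sec-5.3}

Measurability is supplied by the Arsenin--Kunugui theorem \cite[Thm.~18.18]{Kec95}: \emph{if $Y,Z$ are Borel spaces and $E\subset Y\times Z$ is a Borel set whose sections $E_y$ are all $\sigma$-compact, then $\proj_Y(E)$ is Borel, and $E$ contains the graph of a Borel map from $\proj_Y(E)$ to $Z$.} (The reference takes $Z$ Polish; embed $Z$ in a Polish space.)

We repeat the proof in Section~\ref{sec-5.1} with $\Lat$ replaced by
\[
 \Lat':=\big\{f\in\Lat\mid f(x,\cdot)\text{ is continuous on }A(x)\text{ for every }x\in\X\big\}.
\]
This is again a vector space closed under maxima. It contains $\Cb(\Gamma)$ and, by hypothesis, $Qh-h$ for every $h\in\Cb(\X)$. Three points need a new justification.
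\begin{enumerate}
\item[1.] The construction leading to \eqref{eq-cost} requires a Borel choice of admissible actions. By (SU), each $A(x)$ is $\sigma$-compact, so the quoted theorem provides one.

\item[2.] In Lemma~\ref{lem-daniell}, $h_n$ must be Borel and decrease to $0$. The functions $f_n(x,\cdot)$ are continuous on the compact set $\{a\mid(x,a)\in\Gamma_j\}$. So $h_n(x)\downarrow0$ by Dini's theorem, and the supremum defining $h_n(x)$ is attained when that set is nonempty. For $t>0$, the set $\{h_n\ge t\}$ is therefore the projection of the Borel set
\[
 \{(x,a)\in\Gamma_j\mid x\notin D,\ f_n(x,a)\ge t\}.
\]
The latter has compact sections, so $h_n$ is Borel.

\item[3.] In Step (iv), we need $g_m\in\Lat'$. Keep $g_m$ unchanged on $\Gamma(D)$. For $x\notin D$, let $g_m(x,\cdot)$ be the approximation \eqref{eq-baire} of $c_i(x,\cdot)$ on $A(x)$, formed with a fixed compatible metric $\delta$ on $\A$. Then $g_m$ is bounded and continuous in $a$, and $0\le g_m\uparrow c_i$. Put $Y:=\Gamma\setminus\Gamma(D)$. For $t\le m$, the set $Y\cap\{g_m<t\}$ is the projection on $Y$ of the Borel set
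\[
 \big\{((x,a),b)\in Y\times\A\mid(x,b)\in\Gamma,\ c_i(x,b)+m\,\delta(a,b)<t\big\}.
\]
By lower semicontinuity, each section of this set is a countable union of relatively closed subsets of $A(x)$, and so is $\sigma$-compact. Hence $g_m$ is Borel, and $g_m\in\Lat'$.
\end{enumerate}
The rest of Sections~\ref{sec-5.1} and~\ref{sec-5.2} applies without change.\hfill$\square$

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{AnN87} E.~J. Anderson and P.~Nash. \emph{Linear Programming in Infinite-Dimensional Spaces}. Wiley, 1987.

\bibitem{AY23} A.~Arapostathis and S.~Y\"uksel. Convex analytic method revisited: Further optimality results and performance of deterministic policies in average cost stochastic control. \emph{J. Math. Anal. Appl.} 517, 2023.

\bibitem{BS78} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

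\bibitem{CKT15} P.~Cheridito, M.~Kupper, and L.~Tangpi. Representation of increasing convex functionals with countably additive measures. arXiv:1502.05763, February 2015 version.

\bibitem{Dud02} R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{HGL03} O.~Hern\'andez-Lerma, J.~Gonz\'alez-Hern\'andez, and R.~R. L\'opez-Mart\'{\i}nez. Constrained average cost Markov control processes in Borel spaces. \emph{SIAM J. Control Optim.} 42:442--468, 2003.

\bibitem{HL94} O.~Hern\'andez-Lerma and J.~B. Lasserre. Linear programming and average optimality of Markov control processes on Borel spaces---unbounded costs. \emph{SIAM J. Control Optim.} 32:480--500, 1994.

\bibitem{HL99} O.~Hern\'andez-Lerma and J.~B. Lasserre. \emph{Further Topics on Discrete-Time Markov Control Processes}. Springer, 1999.

\bibitem{Kec95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

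\bibitem{KNH00} M.~Kurano, J.~Nakagami, and Y.~Huang. Constrained Markov decision processes with compact state and action spaces: The average case. \emph{Optimization} 48:255--269, 2000.

\bibitem{Rud91} W.~Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.

\bibitem{Sid62} Z.~\v{S}id\'ak. Integral representations for transition probabilities of Markov chains with a general state space. \emph{Czechoslovak Math. J.} 12:492--522, 1962.

\bibitem{Twe01} R.~L. Tweedie. Drift conditions and invariant measures for Markov chains. \emph{Stochastic Process. Appl.} 92:345--354, 2001.

\bibitem{Yam75} K.~Yamada. Duality theorem in Markovian decision problems. \emph{J. Math. Anal. Appl.} 50:579--595, 1975.

\bibitem{Yu20} H.~Yu. On the minimum pair approach for average cost Markov decision processes with countable discrete action spaces and strictly unbounded costs. \emph{SIAM J. Control Optim.} 58:660--685, 2020. arXiv:1902.10685.

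\bibitem{Yu22} H.~Yu. On linear programming for constrained and unconstrained average-cost Markov decision processes with countable action spaces and strictly unbounded costs. \emph{Math. Oper. Res.} 47:1474--1499, 2022. Statement numbers refer to arXiv:1905.12095.

\bibitem{Zhd01} A.~I. Zhdanok. Finitely additive measures in the ergodic theory of Markov chains, I and II. \emph{Mat. Tr.} 4(2):53--95, 2001, and 5(1):46--65, 2002.

\end{thebibliography}

\end{document}
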